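# Parameter Schemes Can Program a Non-Elitist Ant System: Universality for Bounded Integer Objectives

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analysis of algorithms, Ant Colony Optimization, computational universality, parameter control, running time, traveling salesperson problem.

## 1 Introduction

Ant Colony Optimization (ACO) builds solutions by random walks that are biased by pheromone values. Gutjahr [9] let two of its parameters depend on time: the *evaporation factor* and the *lower pheromone bound*. He showed that a slow decrease of either one makes the Graph-based Ant System, in the variants GBAS/tdev and GBAS/tdlb, converge to an optimum with probability one. He left two questions open. Which parameter scheme is the fastest, and how long does it take to reach the optimum?

The closest later work is of two kinds.

1. Manthey, van Rhijn, Safari and Vredeveld [14] analyze time-dependent schemes. They obtain a polynomial bound for a shortest path variant, and a bound for GBAS/tdev on general instances. For the traveling salesperson problem (TSP), the general bound exceeds the number of tours.

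2. With constant parameters, polynomial bounds are known for special problems. Examples are shortest paths [17] and approximate solutions of random TSP instances [11].

These results concern particular schemes. We ask what the best scheme can achieve. For Simulated Annealing, the model for the analysis in [9], scheduling has limited power: Sasaki and Hajek [15] proved that no temperature schedule lets the standard annealing algorithm find maximum matchings in polynomial expected time.

For ants, the situation is different. We study an Ant System, called AS/td, that uses both time-dependent parameters together. It has one ant per iteration, a rotating start node, a large constant pheromone exponent and a constant offset in the reward. It does not store a best-so-far solution. Its construction graph is a complete graph, which may contain *idle* nodes that the objective function ignores. Objective values are integers between $0$ and $W$. Our schemes are not monotone, and they depend neither on the objective function nor on the course of the run. We prove the following.

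1. **Universality.** Every black-box algorithm with time $T$ and memory $s$ on $n$ cities can be simulated by a parameter scheme. The simulation needs $O(s)$ idle nodes and $T\cdot\mathrm{poly}(n,s,W,\log T)$ iterations (Theorem 4.3). Consequently, one problem-independent scheme is as fast as every deterministic algorithm that fits into the memory, up to a polynomial factor.

2. **The TSP with idle nodes.** With $\mathrm{poly}(n,W)$ idle nodes, AS/td solves every instance in expected time $2^n\,\mathrm{poly}(n,W)$. It finds a $3/2$-approximation of every metric instance in time $\mathrm{poly}(n,W)$. A polynomial scheme that solves all instances with distances 1 and 2 exists if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

3. **The TSP on its ordinary graph.** Without idle nodes, AS/td solves every instance in expected time $4^n(nW)^{O(\log n)}$ (Theorem 4.4).

4. **Elitism is an obstacle.** There is a class of instances that AS/td solves in polynomial time, but on which GBAS/tdev and GBAS/tdlb need $\Omega((n-1)!)$ walks, for all instance-independent construction graphs and schemes (Theorem 4.5).

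We know of no earlier single-exponential worst-case bound for an ACO algorithm on the TSP, even for polynomially bounded distances.

Universality results exist for other heuristics, such as evolutionary processes [7] and stochastic gradient descent [1]. There, the simulated algorithm is built into the representation or the network. Here the graph has no structure, and the program consists of two sequences of numbers that act on all arcs alike. The nearest analogue we know is Lloyd's result [13] that the pulse lengths of quantum approximate optimization can encode any quantum computation.

## 2 The Algorithm

**Definition 2.1.** A *solution* is a cyclic order of the cities $1,\dots,n$. An *instance* is a function $f$ from the solutions to $\{0,\dots,W\}$, where $W\ge1$, which is to be minimized. The *construction graph* is the complete directed graph on $N\ge n$ nodes, of which $n+1,\dots,N$ are called *idle*. A *tour* $w$ is a directed Hamiltonian cycle of this graph. Deleting its idle nodes gives a solution, whose value is denoted by $f(w)$.

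A *scheme* is a sequence of pairs $(\rho_t,\tau_{\min}(t))$ with $0\le\rho_t\le1$ and $\tau_{\min}(t)>0$. Given a scheme and constants $\alpha$ and $B$, the algorithm AS/td is the following.

```
set the pheromone τ(e) of every arc e to 1;
for iteration t = 1, 2, ... {
    place the ant on the node congruent to t modulo N;
    while (an unvisited node exists)
        move along an arc e to an unvisited node,
        chosen with probability proportional to τ(e)^α;
    return to the start node, which closes the tour w_t;
    update the pheromone by (1);
}
```

**Pheromone update for AS/td:**

$$\tau_e(t+1)=\max\Big((1-\rho_t)\,\tau_e(t)+\rho_t\,g(w_t)\,\mathbf 1[e\in w_t],\ \ \tau_{\min}(t)\Big),\qquad g(w)=\frac{B}{B+f(w)}.\tag{1}$$

**Remark 1.** The exponent $\alpha$, the use of different start nodes, and the reward inversely proportional to the cost of the ant's own tour come from the original Ant System [6]. For the TSP, the offset $B$ amounts to adding a constant to all distances. The lower bound comes from [16]. As in [9], there are no visibility values. Hence the instance enters only through the numbers $g(w_t)$.

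**Remark 2.** Other search spaces can be encoded by cyclic orders. For example, bit $i$ of a string may record whether city $2i$ precedes city $2i+1$ when the tour is read from city 1.

**Remark 3.** We allow $\rho_t\in\{0,1\}$ for convenience. The law of any finite sequence of tours is continuous in the parameters, so these values can be moved into $(0,1)$ with an arbitrarily small effect.

From now on, $N$ exceeds a sufficiently large absolute constant, and $K\ge\max(N,W)$ is an integer. We set

$$\alpha=K^7,\qquad B=K^9,\qquad \delta=K^{-25},\qquad \lambda=\lceil4\ln N\rceil .$$

In particular, $1-K^{-8}\le g\le1$. The constants in $O$, $\Omega$ and $\Theta$ are absolute. We have not tried to optimize any exponent.

## 3 Description by Stochastic Processes

We first change coordinates so that (1) becomes a system of reflected random walks.

An iteration with $\rho_t=1$ and $\tau_{\min}(t)=\alpha/(\alpha+\lambda)$ is called a *commit*. If its ant traverses $\sigma$, the new pheromone is $g(\sigma)$ on $\sigma$ and $\alpha/(\alpha+\lambda)$ elsewhere. We then say that the pheromone *stores* $\sigma$.

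Between two commits, we write

$$\tau_e=(\Lambda+h_e)/Z$$

and call $h_e\ge0$ the *height* of $e$. Directly after a commit, we take $\Lambda=\alpha$ and $Z=\alpha+\lambda$. The arcs of the stored tour then have heights in $[\lambda-2/K,\lambda]$, and all other heights are 0.

For $\mu,\nu\ge0$, a *$(\mu,\nu)$-step* is an iteration with

$$\rho_t=\frac{\mu}{Z+\mu},\qquad \tau_{\min}(t)=\frac{\Lambda+\nu}{Z+\mu}.$$

By (1), its effect is exactly

$$Z\leftarrow Z+\mu,\qquad\Lambda\leftarrow\Lambda+\nu,\qquad h_e\leftarrow\big(h_e+\mu\,g(w_t)\mathbf 1[e\in w_t]-\nu\big)^+.\tag{2}$$

The numbers $Z$ and $\Lambda$ are deterministic, so a sequence of steps and commits is a scheme. A $(0,0)$-step changes nothing. By inserting fewer than $N$ such waiting steps, we can prescribe the start node of any step or commit.

The ant chooses arcs in proportion to the weights $\omega(h_e)$, where $\omega(h)=(1+h/\Lambda)^\alpha$. Between two commits, our schemes will satisfy $\sum\mu\le2K^5$ and $\sum\nu\le2K^5$. Since $(\ln\omega)'(h)=\alpha/(\Lambda+h)$, this gives

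$$(1-5K^{-2})(h-h')\le\ln\omega(h)-\ln\omega(h')\le h-h'\qquad(0\le h'\le h\le3K^5).\tag{3}$$

A *run of duration $D$* consists of $D/\delta$ steps with prescribed start nodes, not counting waiting steps. The $j$-th of them is a $(\delta,\theta_j\delta)$-step with a prescribed *threshold* $\theta_j\in[0,1]$. Let $p_j(e)$ be the conditional probability, given the past, that the ant of step $j$ uses $e$.

We say that $e$ has *drift at least $c$* on an interval $J$ of steps if

$$\sum_{j\in I}\big(p_j(e)-\theta_j\big)\ge c|I|-K\quad\text{for all subintervals } I\subseteq J.$$

It has *drift at most $c$* if all these sums are at most $c|I|+K$.

**Lemma 3.1.** *Consider a run of duration $1\le D\le K^5$, and let $\eta=2DK^{-8}$. With probability at least $1-e^{-5K}$, the following holds for all arcs $e$, intervals $J$ and numbers $c$. Let $h$ and $h'$ be the heights of $e$ before and after $J$.*

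*(a) If $e$ has drift at least $c$ on $J$, then $h'\ge h+c\delta|J|-\eta$.*

*(b) If $e$ has drift at most $-c\le0$ on $J$, then $h'\le(h-c\delta|J|)^++\eta$.*

**Proof.** By Azuma's inequality, for fixed $e$ and $I$, the sum $\delta\sum_{j\in I}(\mathbf 1[e\in w_j]-p_j(e))$ exceeds $K^{-9}$ in absolute value with probability at most

$$2\exp\big(-K^{-18}/(2D\delta)\big)\le2e^{-K^2/2}.$$

There are at most $K^{62}$ pairs $(e,I)$. So, with the stated probability, this happens for none of them. Then the increments $Y_j=\delta\,(g(w_j)\mathbf 1[e\in w_j]-\theta_j)$ satisfy

$$\Big|\sum_{j\in I}Y_j-\delta\sum_{j\in I}\big(p_j(e)-\theta_j\big)\Big|\le K^{-9}+DK^{-8}\le\eta-\delta K .$$

By (2), $h'$ is the maximum of $h+\sum_{j\in J}Y_j$ and of the sums of $Y_j$ over the final segments of $J$, including the empty one. Both assertions follow. □

We shall use the lemma inductively. Bounds on the heights up to step $j$ give bounds on $p_1,\dots,p_j$, and these give bounds on the heights after step $j$.

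The probabilities $p_j(e)$ will be compared with those of a simpler walk. Fix an ordering $x_0,\dots,x_{N-1}$ of the nodes. The *ideal ant* moves from $x_i$ to $x_{i+1}$ if this node exists and is unvisited. Otherwise it *jumps* to a uniformly chosen unvisited node.

**Lemma 3.2.** *Suppose the ideal ant is about to jump, and the unvisited nodes are $x_l,\dots,x_{l'}$. Then, for $0\le j\le l'-l$, it enters $x_{l+j}$ by a jump with probability $1/(j+1)$.*

**Proof.** The first of $x_l,\dots,x_{l+j}$ to be visited is entered by a jump, so it is uniformly distributed among these nodes. If it is not $x_{l+j}$, the ant runs from there to $x_{l+j}$ without jumping. □

## 4 Results

We begin with a single operation on tours. For distinct nodes $a,b$ and $v\in\{0,\dots,W\}$, the *exchange* $X(a,b,v)$ maps

$$\sigma=(\dots,z,a,x,b,\dots)\qquad\text{to}\qquad\sigma'=(\dots,z,x,a,b,\dots),$$

provided that $b$ is exactly two places after $a$ and that $f(\sigma')\le v$. It leaves all other tours unchanged. We write $X(a,b)$ for $X(a,b,W)$.

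**Theorem 4.1.** *For every exchange, there is a block of at most $K^{32}$ iterations, ending in a commit, with the following property. For every instance $f$ and every tour $\sigma$, if the pheromone stores $\sigma$ before the block, then with probability at least $1-e^{-K}$ it stores the image of $\sigma$ after the block. The parameters of the block are rationals of $O(\log K)$ bits, and they depend neither on $f$ nor on $\sigma$.*

**Proof.** The block consists of $3K$ repetitions of a *round*, which is described in parts (a) to (e). Write

$$\sigma=(x_0,\dots,x_{N-1}),\qquad a=x_0,\qquad z=x_{N-1},\qquad b=x_k\quad(1\le k\le N-1).$$

The arcs $(x_{m-1},x_m)$ with $1\le m\le N-1$ are the *path arcs*. The arcs leaving $z$ are the *exit arcs*. An ant *slips* if it could use a path arc but chooses another arc. We assume that the conclusion of Lemma 3.1 holds in each of the three runs below.

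**(a) Cutting the arc $(z,a)$.** Perform a run of duration $\lceil N^{5/2}\rceil$ with start node $a$ and threshold 1. Since $g\le1$, no height increases. In particular, the arcs outside $\sigma$ stay at height 0.

As long as all path arcs have heights in $[\lambda-1,\lambda]$, their weights are $\Theta(N^4)$ by (3). Each available slip then has probability $\Theta(N^{-4})$. From any point of the walk, the probability of a further slip is $O(N^{-2})$. Hence, for each pair $(i,j)$ with $j\ge i+2$, the first slip leads from $x_i$ to $x_j$ with probability $\Theta(N^{-4})$.

Given this slip, the ant continues like the ideal ant, except with probability $O(N^{-2})$. The ideal ant runs to $z$ and then visits $x_{i+1},\dots,x_{j-1}$, so it does not use $(z,a)$. Summing over $(i,j)$, we see that $(z,a)$ is missed with probability $\Omega(N^{-2})$.

After the same slip, the ideal ant misses $(x_{m-1},x_m)$ only if $m=j$, or if $i<m<j$ and $x_m$ is entered by a jump. By Lemma 3.2, this path arc is therefore missed with probability at most

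$$O(N^{-4})\Big(N+N\sum_{i<m}\frac1{m-i}+N^2\cdot O(N^{-2})\Big)=O(N^{-3}\ln N).$$

By Lemma 3.1, a path arc loses height $O(N^{-1/2}\ln N)$, so it does stay above $\lambda-1$. The arc $(z,a)$ ends at height at most

$$\big(\lambda-\Omega(N^{1/2})\big)^++2K^{-5}=2K^{-5}.$$

**(b) Strengthening the path.** Perform a run of duration $K^5$ with threshold $5/12$ and without waiting steps, so that the start node rotates.

Suppose that all path arcs have height at least $\lambda-2$ and all other arcs have height at most $4K^{-3}$. By (3), the law of the tour is then within $O(N^{-2})$, in total variation, of that of the ideal ant with the same start node.

An ideal ant started at $x_l$ runs to $z$ and then visits $x_0,\dots,x_{l-1}$. At each jump, the unvisited nodes form an initial segment of the path. We average its arc probabilities over $l$.

- The path arc $(x_{m-1},x_m)$ is missed only if $l=m$ or if $x_m$ is entered by a jump. The latter has probability at most $1/(m+1)\le1/2$. So the average probability of use is at least $1/2-1/N$.
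- An exit arc is used with probability at most $1/l$ when $l\ge1$. The average is $O(N^{-1}\ln N)$.
- Let $(x_i,x_j)$ be any other arc, and let $l\notin\{j,i+1\}$. The arc can be used only in a jump from $x_i$. This requires $j<i$, hence $i\ge1$. It also requires that $x_{i+1}$ was entered by a jump, which has probability at most $1/(i+2)\le1/3$. The average is at most $1/3+2/N$.

Split any interval of steps into full rotations and fewer than $N$ remaining steps. It follows that path arcs have drift at least $1/20$ and all other arcs have drift at most $-1/20$. By Lemma 3.1 with $\eta=2K^{-3}$, the supposed bounds persist throughout the run. At its end, all path arcs have height at least $K^5/20+1$.

Now perform a $(0,1)$-step. Afterwards, the path arcs have height at least $K^5/20$, and **all other arcs have height exactly 0**.

In the rest of the round, $\sum\mu$ and $\sum\nu$ are at most $2K^4$. The path arcs thus stay at least $K^5/30$ above all other arcs, and each ant slips with probability at most $e^{-K^4}$. An ant that starts at $b$ and does not slip runs to $z$. There it chooses among the $k$ exit arcs leading to $x_0,\dots,x_{k-1}$. We assume that the three ants in (c) and (e) do not slip.

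**(c) Reading the objective value.** Let $\gamma=B/(B+v+\frac12)$, and perform one $(K^4,K^4\gamma-1)$-step from $b$. Let $w$ be the tour of this ant and $e^*$ its exit arc. The arc $e^*$ is chosen uniformly among the $k$ candidates. By (2), the other exit arcs stay at height 0, while

$$h_{e^*}-1=K^4\,\frac{B\,\big(v+\frac12-f(w)\big)}{\big(B+f(w)\big)\big(B+v+\frac12\big)}.$$

This number is positive exactly if $f(w)\le v$. Its absolute value lies in $[K^{-5}/4,\ 2K^{-4}]$.

**(d) Amplifying the result.** Perform a run of duration $K^2$ from $b$, so that $\eta=2K^{-6}$. Its thresholds are

$$\theta_j=\frac{\omega(1)}{1+\omega(1)}\in[0.7,\,0.74],$$

computed with the current $\Lambda$ and rounded to multiples of $K^{-30}$. The run has $K^{27}$ steps. So rounding and slips change the sums in the definition of drift by less than $K$, and both may be ignored. There are four cases.

*Case $k=1$.* The exit arcs other than $(z,a)$ have drift at most 0, so their heights stay at most $\eta$.

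*Case $k\ge3$.* An exit arc of height at most $1.1$ is used with probability at most $e^{1.1}/(e^{1.1}+2)<0.7$. Hence it has drift at most 0. All exit arcs therefore stay at heights at most $1+2K^{-4}+\eta<1.1$.

*Case $k=2$ and $f(w)>v$.* An exit arc of height at most 1 is used with probability at most $\theta_j$, since its rival has weight at least 1. All exit arcs therefore stay at heights at most $1-K^{-5}/4+\eta<1$.

*Case $k=2$ and $f(w)\le v$.* As in the previous case, the exit arcs other than $e^*$ have drift at most 0, so their heights stay at most $\eta$.

Suppose that $h_{e^*}\ge1+y$ with $4\eta\le y\le1$. By (3), the log-odds of choosing $e^*$ exceed $\ln\omega(1)$ by at least $(1-5K^{-2})y-\eta\ge y/2$. The logistic function has slope greater than $2/15$ on $[0,3/2]$. Thus $e^*$ has drift at least $y/15$.

Consequently, if $h_{e^*}\ge1+2y$ at some moment, then after any further duration $u$,

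$$h_{e^*}\ge1+2y+uy/15-\eta .$$

For $u=45$, this is at least $1+4y$. We may start with $y=K^{-5}/8\ge4\eta$ and replace $y$ by $\min(2y,1)$ after every 45 units of duration. The value $y=1$ is reached after duration $O(\ln K)$. So $h_{e^*}\ge K^2/20$ at the end of the run.

Call the round *successful* if the last case occurs with $e^*=(z,x_1)$. In that event $w=\sigma'$, so the conditions of the exchange are met. After a successful run, $(z,x_1)$ has height at least $K^2/20$, and all other exit arcs have height at most $\eta$. In every other event, all exit arcs except possibly $(z,a)$ have height at most $1.1$.

**(e) Closing the tour.** Perform a $(5K,0)$-step from $a$. Its ant traverses $\sigma$. So $(z,a)$ gains height $5Kg(\sigma)$, and the other exit arcs are unchanged. The highest exit arc is now $(z,x_1)$ in a successful round, and $(z,a)$ otherwise. In both cases its lead exceeds $4.5K$.

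Finally, commit from $b$. By (3), the ant takes the highest exit arc, except with probability at most $Ne^{-4K}$. It then traverses $\sigma'$ in a successful round, and $\sigma$ otherwise.

**(f) Repetition.** The exceptional events of one round have total probability at most

$$3e^{-5K}+3e^{-K^4}+Ne^{-4K}\le e^{-3K}.$$

Outside these events, a tour fixed by the exchange is preserved, and any other tour $\sigma$ becomes $\sigma$ or $\sigma'$. For such a tour, the outcome $\sigma'$ has probability at least $0.49$ by (c). The tour $\sigma'$ is fixed by the exchange. So $3K$ rounds fail with probability at most $3Ke^{-3K}+0.51^{3K}\le e^{-K}$.

Including waiting steps, a round has at most $2K^{30}$ iterations. The numbers $Z$ and $\Lambda$ are at most $2\alpha$, and their denominators divide $12K^{55}(2B+2v+1)$. This gives the bound on the bit lengths. □

Next we compute with exchanges. A *list machine* has $s$ one-bit registers and a nonempty list of $N-s-14$ distinct nodes. It executes a fixed sequence of instructions of three types:

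1. Set a register to a constant, copy another register into it, set it to the conjunction of two other registers, or negate it.
2. If register $r$ holds 1, move the list element $x$ directly before the list element $y\ne x$.
3. Set register $r$ to 1 if the *test tour* has value at most $v$, and to 0 otherwise.

The test tour consists of the list, followed by the remaining $s+14$ nodes. The order of these nodes is specified in the next proof. It depends only on $r$ and on the register contents.

**Lemma 4.2.** *The states of a list machine can be represented by tours so that each instruction is carried out by a fixed sequence of $O(N^3)$ exchanges. Moreover, any prescribed tour can be reached from all tours by a fixed sequence of $O(N^3)$ exchanges.*

**Proof.** **(a) Moving one node.** Let $C$ be a nonempty set of nodes with $a\notin C$. The operation $\mathrm{Park}(a,C)$ consists of $N$ passes, each of which applies $X(a,c)$ for all $c\notin C\cup\{a\}$. In every pass, $a$ advances unless the node two places ahead belongs to $C$. So $a$ stops at the first place where this is the case. The cyclic order of the other nodes is unchanged.

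In particular, $\mathrm{Park}(a,\{b\})$ followed by $X(a,b)$ puts $a$ directly before $b$. With $N-1$ such moves, we can build any tour from back to front.

**(b) Layout.** Twelve nodes form four *posts* $P_0,\dots,P_3$, each consisting of three consecutive nodes. Let $m_i$ be the middle node of $P_i$. The tour has the form

$$\text{cell }0,\ P_0,\ \text{cell }1,\ P_1,\ \text{cell }2,\ P_2,\ \text{cell }3,\ P_3 .$$

Cell 3 holds the list. Cell 0 holds two helper nodes $q,q'$, in this order. Each register is a node, which lies in cell 1 for the value 0 and in cell 2 for the value 1.

Let $\mathrm{Route}(a,I)=\mathrm{Park}(a,\{m_i:i\in I\})$. This takes $a$ to the end of the first cell with index in $I$, counting cyclically from its own cell inclusive. A node standing inside a post counts as belonging to the next cell.

**(c) Logic.** Constants are set by $\mathrm{Route}(r,\{1\})$ or $\mathrm{Route}(r,\{2\})$. Negation is

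$$\mathrm{Route}(r,\{1,0\}),\quad\mathrm{Route}(r,\{2,0\}),\quad\mathrm{Route}(r,\{1,2\}).$$

For a nonempty set $C$ of other registers, the sequence

$$\mathrm{Route}(r,\{0\}),\quad\mathrm{Park}(r,C),\quad\mathrm{Route}(r,\{1,2\})$$

takes $r$ to the cell of the first member of $C$ after $P_0$. This gives copying and conjunction.

**(d) Conditional moves.** Treat the helpers as registers, and set $q=r$ and $q'=\neg r$. Apply

$$\mathrm{Park}(q,\{m_1,y\}),\quad X(q,y),\quad\mathrm{Park}(q',\{m_1,x\}),\quad X(q',x).$$

If $r=1$, then $q$ now stands directly before $y$. If $r=0$, then $q'$ stands directly before $x$. The other helper is in cell 1. Next,

$$\mathrm{Route}(x,\{2\}),\quad\mathrm{Park}(x,\{q,q'\}),\quad X(x,q),\quad X(x,q')$$

puts $x$ directly before the helper in cell 3. Finally, route $q$ and then $q'$ to cell 0.

**(e) Tests.** Apply $\mathrm{Route}(\cdot,\{1,2\})$ to all registers in a fixed order. This makes their arrangement a function of their contents. Then apply

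$$\mathrm{Route}(r,\{1\}),\quad X(r,m_1,v),\quad\mathrm{Route}(r,\{1,2\}).$$

The test tour is the tour proposed by the middle operation, in which $r$ has passed the first node of $P_1$. The register ends in cell 2 exactly if this tour has value at most $v$.

Each instruction uses $O(N)$ operations Park, and each of these has at most $N^2$ exchanges. □

A *black-box program* has $s$ one-bit registers, initially 0, and $T$ steps. A step either writes the NAND of two registers into a register, or is a *query*. In a query, designated registers hold a permutation of the cities in binary, and its value under $f$ is written into other designated registers.

This covers ordinary algorithms. Consider an oracle Turing machine with time $T$ and space $s$, including its query area. The usual circuit simulation turns it into a program with $O(s)$ registers and $O(sT)$ steps.

**Theorem 4.3 (Universality).** *There is an absolute constant $c_0$ with the following property. Let a black-box program with $s$ registers and $T$ steps be given, let $0<\varepsilon<1$, and let*

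$$N\ge n+s+c_0,\qquad K\ge\max\big(N,\ W,\ 2\ln(T/\varepsilon)\big).$$

*Then there is a scheme of length at most $TK^{40}$ such that, for every instance $f$, with probability at least $1-\varepsilon$:*

*(a) for all $j\le T$, each solution queried in the first $j$ steps of the program is produced by an ant in the first $jK^{40}$ iterations;*

*(b) at the end, the pheromone stores a tour that represents the last solution queried.*

*The scheme is independent of $f$ and computable from the program in time $T\cdot\mathrm{poly}(K)$. Its entries have $O(\log K)$ bits, and it works from every positive initial pheromone vector.*

**Proof.** Begin with a commit, so that some tour is stored. By Lemma 4.2, set up a list machine whose list consists of the $n$ cities. Its other nodes are idle. So the value of a test tour is the value of the list, read as a cyclic order.

A NAND step takes $O(1)$ instructions. For a query, go through $i=n-1,\dots,1$ and through all ordered pairs $(x,y)$ of distinct cities. Compute whether the queried permutation has $x$ at position $i$ and $y$ at position $i+1$. If so, move $x$ directly before $y$. Afterwards, the list equals the queried permutation.

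Then test the thresholds $v=W,\dots,0$. Whenever a test succeeds, overwrite the answer registers with $v$. This leaves the correct value in them.

A query thus takes $O(K^3\log K)$ instructions and $O(1)$ auxiliary registers. The first $j$ steps, including the set-up, take at most $jK^7$ exchanges. Replace each exchange by its block from Theorem 4.1. Each block ends in a commit, so every intermediate tour is traversed by an ant. The total error probability is at most $TK^7e^{-K}\le Te^{-K/2}\le\varepsilon$. □

**Remark.** If the lower bound is set to zero from the last commit on, all later ants follow the stored tour. If the scheme is repeated periodically instead, each period is a new attempt with conditional success probability at least $1-\varepsilon$. A randomized algorithm is simulated by drawing its random bits in advance and compiling them into the scheme.

The first corollary uses Levin's idea of universal search [12]. It gives a scheme that needs no knowledge of the problem and is as fast as any algorithm within its memory, up to a polynomial factor.

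**Corollary 1.** *For all $n$, $W$ and $s\ge n^2+\log_2W$, there is a scheme, computable from these three numbers, with $N,K\le\mathrm{poly}(s,W)$ and the following property. For each deterministic oracle Turing machine $M$, there is a constant $c_M$ such that, for $s\ge c_M$ and every instance $f$: if $M$, on input $(n,W)$, queries an optimum of $f$ within $t$ steps and space $s/c_M$, then an ant produces an optimum within $t\cdot\mathrm{poly}(s,W)$ iterations, with probability at least $1-2^{-s}$.*

**Proof.** For $i=0,\dots,s$, simulate each of the first $s$ machines from its start for $2^i$ steps. Abort a machine if it makes an invalid query or needs more than $s$ bits for its configuration.

For suitable $c_M$, the machine $M$ is among those simulated and is not aborted. Its first optimal query precedes any repetition of a configuration, so we may assume $t\le2^s$. The simulation reaches this query within $t\cdot\mathrm{poly}(s)$ steps, and its total length is $2^s\,\mathrm{poly}(s)$. Apply Theorem 4.3(a). □

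In the rest of the paper, a *TSP instance* has nonnegative integer distances $d(i,j)$, not necessarily symmetric, and all its tours have length at most $W$.

**Corollary 2.** *For all $n\ge7$ and $W$, there are instance-independent schemes with $N,K\le\mathrm{poly}(n,W)$ under which AS/td*

*(a) reaches an optimum of every TSP instance with probability one, in expected time $2^n\,\mathrm{poly}(n,W)$;*

*(b) reaches a $3/2$-approximation of every symmetric metric instance in time $\mathrm{poly}(n,W)$, with probability at least $1-2^{-n}$.*

*(c) Moreover, $\mathrm{NP}\subseteq\mathrm{P/poly}$ if and only if the following holds. For each $n\ge7$, there are polynomially bounded positive integers $N,\alpha,B$ and a rational scheme of polynomial total bit length under which AS/td reaches an optimum of every instance with distances in $\{1,2\}$, with probability at least $1/2$.*

**Proof.** We first recover the distances, up to node potentials, from tour lengths. For distinct $i,j<n$, put

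$$d'(i,j)=d(i,j)-d(i,n)-d(n,j).$$

Inserting city $n$ into the arc $e$ of a cycle through $1,\dots,n-1$ changes its length by $-d'(e)$. Two node-disjoint arcs lie on a common cycle, so two queries give the difference of their $d'$-values. Any two arcs are both disjoint from some third arc. Hence $O(n^2)$ queries determine all the numbers

$$\tilde d(i,j)=d'(i,j)-d'(1,2)\in[-2W,2W].$$

Set $\tilde d=0$ on the arcs at city $n$. Then

$$d(i,j)=\tilde d(i,j)+\varphi_i+\psi_j\tag{4}$$

for suitable potentials. Indeed, take $\varphi_i=d(i,n)+d'(1,2)$ and $\psi_j=d(n,j)$ for $i,j<n$, together with $\varphi_n=0$ and $\psi_n=-d'(1,2)$. In particular, $d$ and $\tilde d$ have the same optimal tours.

(a) Karp's inclusion–exclusion algorithm [10] solves the instance $\tilde d+2W$ in time $2^n\,\mathrm{poly}(n,W)$ and space $\mathrm{poly}(n,W)$. Query the tour it finds. Apply Theorem 4.3 with $\varepsilon=1/2$, and repeat the scheme periodically.

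(b) By linear programming, find potentials for which the right side of (4) is nonnegative and symmetric, obeys the triangle inequality, and gives one queried tour its true length. The true potentials show that this is feasible. The resulting metric gives every tour its true length. Christofides' algorithm [4] finds a $3/2$-approximation for it in polynomial time. Query this tour, and apply Theorem 4.3.

(c) If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then circuits of polynomial size compute an optimal tour from $\tilde d$, and Theorem 4.3 applies.

Conversely, take the parameters and the scheme as advice. All pheromone values and transition probabilities are rationals of polynomial length. So AS/td can be simulated, with negligible error, in randomized polynomial time. Give length 1 to the edges of a graph and length 2 to its non-edges. The simulation then decides Hamiltonicity with one-sided error, and Adleman's argument [2] removes the randomness. □

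**Remark.** Faster algorithms transfer in the same way. A recent preprint [18] announces a randomized subexponential algorithm for the TSP. Theorem 4.3 would carry such a bound over to AS/td for $W=2^{o(n)}$, with a correspondingly large number of idle nodes. We do not rely on this.

We now dispense with idle nodes. The cities themselves then have to serve as memory, although their arrangement affects the tour length. The recursion below is that of Gurevich and Shelah [8] (see also [3]), adapted so that it needs only $O(\log n)$ bits and never reads an individual distance.

**Theorem 4.4.** *For all sufficiently large $n$ and all $W$, there is an instance-independent scheme with $N=n$ and $K\le\mathrm{poly}(n,W)$ under which AS/td traverses an optimal tour of every TSP instance with probability one. The expected number of iterations until then is at most $4^n(nW)^{O(\log n)}$.*

**Proof.** **(a) Removing the memory cities.** Use a list machine with $s=\lceil\log_2n\rceil+3$ registers. Let $A$ be the set of the $s+14$ cities outside its list, and let $m=n-|A|$. Denote by $\ell(\pi)$ the length of a list $\pi$, read as a path.

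Read an optimal tour starting from a fixed city of $A$. A *guess* specifies the positions of the cities of $A$ on this tour and the names of their neighbors. There are $n^{O(\log n)}$ consistent guesses, and the scheme treats them in turn. A guess *pins* certain cities to certain positions of the list. Positions 1 and $m$ are among them.

Let $\pi$ be a list that respects the pins. Inserting $A$ as guessed gives a tour of length $\ell(\pi)$ plus a constant, because only arcs between pinned cities are replaced. For the correct guess, it therefore suffices to minimize $\ell$ subject to the pins.

Likewise, a test tour has length $\ell(\pi)$ plus a term that depends only on the guess, the target register and the register contents.

**(b) The recursion.** We define an instruction sequence $\mathrm{Opt}(I,k)$ for an interval $I\subseteq\{2,\dots,m-1\}$ of positions and a depth $k$. The sequence may depend on the set of cities occupying $I$ and on the names of the two cities next to $I$. It uses flag registers $r_0,r_1,\dots$ and two auxiliary registers, and it has three properties:

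- It changes neither $r_0,\dots,r_{k-1}$ nor the list outside $I$.
- If $r_k=0$, it does not change the list at all.
- If $r_0=\dots=r_k=1$, it reorders $I$ so as to minimize $\ell$ subject to the pins.

For $|I|\le1$, the sequence is empty. Otherwise, a *split* assigns one of the cities of $I$ to the middle position. It distributes the others between the left part $I'$ and the right part $I''$, consistently with the pins. The sequence is the following.

> For $v=0,\dots,W$, and within this loop for each split:
>
> 1. If $r_k=1$, arrange $I$ in a fixed order consistent with the split and the pins.
> 2. Set $r_{k+1}=r_k$ and run $\mathrm{Opt}(I',k+1)$. Set $r_{k+1}=r_k$ again and run $\mathrm{Opt}(I'',k+1)$.
> 3. Clear all registers other than $r_0,\dots,r_k$. Test the threshold $v$, using a fixed auxiliary register. If the test succeeds, set $r_k=0$.

Step 1 consists of $|I|$ conditional moves, working backwards from the known city after $I$.

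The first two properties follow by induction. For the third, note that the middle city makes the two subproblems independent. So, while $r_k=1$, step 2 produces the best order for the current split. During this time, all tests in step 3 see the same register contents. Their values thus differ from $\ell$ by one common constant. The thresholds increase in steps of 1 up to $W$, so the first successful test belongs to a best split. After that test, the list is no longer changed.

**(c) Counting.** Let $R(i)$ be the maximal number of instructions for $|I|\le i$. Then

$$R(i)\le(W+1)\,i\,2^i\,\big(2R(\lfloor i/2\rfloor)+O(n)\big).$$

Since $n+n/2+n/4+\dots\le2n$, this gives $R(n)\le4^n(nW)^{O(\log n)}$.

For each guess, set up a list that respects the pins, put $r_0=1$, and run $\mathrm{Opt}(\{2,\dots,m-1\},0)$. Then insert the cities of $A$, each directly before its guessed successor, working backwards. This uses the moves in part (a) of the proof of Lemma 4.2.

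Altogether there are $E\le4^n(nW)^{O(\log n)}$ exchanges, and one of the intermediate tours is optimal. Take $K=\max(n,W,\lceil\ln(2E)\rceil)$ and begin with a commit. By Theorem 4.1, all exchanges are executed correctly with probability at least $1/2$. Periodic repetition proves the theorem. □

Finally, we show that some departure from the algorithms of [9] is necessary. GBAS/tdev and GBAS/tdlb reinforce only the best path found so far, and they replace it only by a strictly better one. The argument below is of the kind used for elitist black-box models [5].

For a solution $\pi$, define $f_\pi(\pi)=0$ and $f_\pi(w)=1+|w\cap\pi|$ for $w\ne\pi$. Here $|w\cap\pi|$ is the number of common directed arcs.

**Theorem 4.5.** *Let $n$ be sufficiently large.*

*(a) With polynomially bounded $N$ and $K$, one scheme lets AS/td reach the optimum of every $f_\pi$ in polynomial expected time.*

*(b) Fix any construction graph, number of ants and parameter scheme for GBAS/tdev or GBAS/tdlb, all independent of $\pi$. Then, for some $\pi$, the expected number of walks until the optimum of $f_\pi$ is reached is at least $(n-1)!/64$.*

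**Proof.** (a) Unless a query hits $\pi$, it returns one plus the tour length for the incidence matrix of $\pi$. Recover this matrix up to potentials, as in (4). Potentials change the weights of all assignments by the same amount. So $\pi$ is the unique assignment of maximum weight, and it can be computed in polynomial time. Apply Theorem 4.3, and repeat the scheme periodically.

(b) Choose $\pi$ uniformly at random. By Bonferroni's inequality, the solution of the first ant has no arc in common with $\pi$ with probability at least

$$1-S_1+S_2-S_3,\qquad\text{where } S_j=\binom nj\frac{(n-j-1)!}{(n-1)!}=\frac n{(n-j)\,j!}.$$

This bound tends to $1/3$, so it exceeds $1/4$ for large $n$.

On this event, the first path remains the best-so-far path until $\pi$ is found. Up to then, the process coincides with one that reinforces the first path forever. That process is independent of $\pi$, so its first $(n-1)!/8$ walks contain $\pi$ with probability at most $1/8$. Hence more than $(n-1)!/8$ walks are needed with probability at least $1/8$. The bound follows on average over $\pi$, and thus for some $\pi$. □

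## 5 Conclusion

The two time-dependent parameters of [9] were introduced as a counterpart to the temperature in Simulated Annealing. Used together, and without a best-so-far solution, they can do much more than cool. For polynomially bounded integer objectives, and with idle nodes as memory, AS/td can follow any algorithm with polynomial overhead. In this setting, a scheme that competes with every algorithm within its memory bound can be written down explicitly. Whether some polynomial scheme solves the TSP is equivalent to a central open problem of complexity theory. On the ordinary TSP graph, parameter control already gives a single-exponential running time for polynomially bounded distances.

These results describe what parameter control can do in principle. Our schemes oscillate, and their polynomial overhead is far too large for practical use. They also limit what can be proved against ACO. A superpolynomial lower bound for AS/td on the TSP with distances 1 and 2, valid for all parameters and schemes of polynomial size, would imply $\mathrm{P}\ne\mathrm{NP}$. Short of that, a lower bound has to use some restriction, such as the elitism in Theorem 4.5.

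It remains open whether universality holds with $\alpha=1$, with a fixed start node, or without the offset $B$. It would also be valuable to know how much of this power is available to monotone schemes.
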